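# Consistent Answers to Simple Conjunctive Queries with Order Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of consistent query answers for closed conjunctive queries that have no repeated relation symbols and may compare variables using $<$ and $\le$. Each relation has one key or, more generally, at most one functional dependency. For queries whose comparisons form variable-disjoint chains, we prove that the problem is first-order rewritable, L-complete, or co-NP-complete, and that the case can be read off the query in polynomial time. This extends the trichotomy of Koutris and Wijsen, which covers equality joins only. Our sufficient conditions for tractability hold for every pattern of order comparisons. The chain condition matters for the classification: without it, NL-complete queries appear.

## 1 Introduction

A database assembled from several sources will often contain different tuples with the same key. If there is no basis for choosing among them, one can still ask whether a query holds in every *repair*, that is, in every maximal consistent subset of the data [ArBeCh99].

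In the work of Chomicki and Marcinkowski [ChMa02], conjunctive queries may contain built-in predicates. Theorem 3 of that preprint asserts a first-order rewriting for all closed conjunctive queries without repeated relation symbols, under at most one functional dependency (FD) per relation. The assertion is too strong: one equality between nonkey attributes of two relations already gives a co-NP-complete problem [FuMi07]. Equality joins were eventually classified by Koutris and Wijsen [KoWi17, KoWi19], in a language without built-in predicates.

However, if that equality is replaced by $<$, the rewriting of [ChMa02] is correct. This suggests our question: *which joins by order comparisons can be answered consistently at low cost?*

We answer it for *chain queries*. They have arbitrary equality joins and any number of variable-disjoint chains of comparisons, such as $u<v\le w$. A chain may involve key, nonkey and join variables. Chains express, for example, `BETWEEN`, interval overlap and interval containment. We partition the atoms of a query into *groups*, define an *attack graph* on the groups, and prove that for chain queries the problem is:

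- first-order rewritable, if the graph is acyclic and every group has one atom;
- L-complete, if the graph is acyclic and some group has several atoms;
- co-NP-complete, if the graph has a cycle.

The criterion differs from the one for equality joins in two ways. First, an attack needs *two edge-disjoint paths* in the query, where an equality counts as two edges and a comparison as one. Second, several atoms may attack together although none of them does so alone.

Section 2 fixes the terminology, and Section 3 defines the attack graph and states the classification. Sections 4 and 5 treat acyclic and cyclic attack graphs. Section 6 discusses earlier work, and Section 7 lists open problems.

## 2 Basic Notions

### 2.1 Integrity constraints and repairs

Attribute values are integers. Each relation has one key, which may be any set of its attributes; we underline it. A *block* is a maximal set of facts of one relation that agree on the key. An instance is *consistent* if each block has one fact. A *repair* is obtained by keeping exactly one fact from each block.

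### 2.2 Queries

A *simple query* is a sentence
$$Q\equiv\exists\bar x\,[P_1(\bar x_1)\wedge\dots\wedge P_k(\bar x_k)\wedge\varphi].$$
The $P_i$ are distinct, and each $\bar x_i$ is a tuple of distinct variables. Different atoms $P_i(\bar x_i)$ may share variables, and every variable occurs in an atom. The formula $\varphi$ is a conjunction of *comparisons* $u<v$ or $u\le v$ between distinct variables.

We call $Q$ a *chain query* if its comparisons, viewed as arcs from $u$ to $v$, form vertex-disjoint directed paths. A *solution* in an instance is a valuation that satisfies $\varphi$ and maps every atom to a fact of the instance.

### 2.3 Computational problem

$Q$ is *consistently true* in $r$ if every repair of $r$ has a solution. For fixed $Q$, let $D_Q$ be the set of such instances. It is *first-order rewritable* if it is defined by a first-order sentence over the schema and $<$.

Two extensions are covered through first-order reductions in both directions.

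- *Constants and repeated variables in an atom.* Delete each block containing a fact that does not match the atom, and project out the redundant columns. For the converse, restore those columns. In particular, an empty key is the same as a constant key.
- *An FD that is not a key dependency.* Replace an atom $P(\bar x,\bar y,\bar w)$ with FD $\bar x\to\bar y$ by $P'(\underline{\bar x},\bar y)\wedge P''(\underline{\bar x,\bar y,\bar w})$. Given $P$, take its projection as $P'$ and a copy as $P''$. Conversely, delete each block of $P'$ containing a fact with no partner in $P''$, and take the join as $P$.

### 2.4 Closures

The *FD of an atom* $F$ is $\mathrm{key}(F)\to\mathrm{vars}(F)$, a dependency between sets of variables. Let $F^*$ be the closure of $\mathrm{key}(F)$ under the FDs of all atoms. Let $F^+$ be its closure under the FDs of all atoms except $F$.

We often use the following fact. Suppose that $w$ is derivable from $X$ using the FDs of certain atoms, and that two valuations map those atoms into one consistent instance. If the valuations agree on $X$, then they agree on $w$.

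## 3 The attack graph

### 3.1 Groups and attacks

**Definition 1.** The *query graph* $\Gamma$ is the undirected multigraph whose nodes are the atoms and variables of $Q$. Each atom is joined to each of its variables by two parallel edges. Each comparison is a single edge between its variables.

Let $X$ be a set of variables. Two nodes of $\Gamma-X$ are *tied outside $X$* if they are connected in $\Gamma-X$ without using comparisons. They are *linked outside $X$* if they are equal or joined by two edge-disjoint paths in $\Gamma-X$.

Tied nodes are linked. Being linked is an equivalence relation, whose *classes* are the components left after deleting all bridges. Two edge-disjoint paths between a pair of linked nodes stay within their class.

**Definition 2.** Atoms $F,G$ are *coupled* if
$$F^*=G^*,\qquad \mathrm{key}(G)\not\subseteq F^+,\qquad \mathrm{key}(F)\not\subseteq G^+.$$
A *group* is a connected component of this relation. For a group $S$, let $W_S$ be the common value of $F^*$ for $F\in S$, and let $Z_S=\bigcap_{F\in S}F^+$.

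The set $Z_S$ is closed under the FD of every atom outside $S$. If $|S|\ge2$, it contains no key of an atom of $S$, so it is closed under the FDs of all atoms. Thus the next lemma applies with $X=Z_S$, and its second alternative then requires $S=\{A\}$.

**Lemma 1.** *Let $X$ be closed under the FDs of all atoms, except possibly one atom $A$. Let $Y$ be $F^+$ or $F^*$, and let $w\in Y\setminus X$. Then at least one of the following holds:*

1. *$w$ is tied outside $X$ to a variable of $\mathrm{key}(F)\setminus X$, and hence to $F$;*
2. *$X$ is not closed under the FD of $A$, $\mathrm{key}(A)\subseteq Y$, and $w$ is tied outside $X$ to $A$.*

*Proof.* We use induction on the derivation of $Y$. The case $w\in\mathrm{key}(F)$ is clear. Otherwise $w$ belongs to an atom $H$ whose key was derived earlier. If that key has a variable outside $X$, apply the induction hypothesis to it. If not, $X$ is not closed under the FD of $H$, so $H=A$. ∎

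By Lemma 1, every variable of $W_S\setminus Z_S$ is tied outside $Z_S$ to every atom of $S$. Such variables exist when $|S|\ge 2$. Hence $S\cup(W_S\setminus Z_S)$ lies in a single class of $\Gamma-Z_S$, which we denote by $K_S$.

**Definition 3.** A group $S$ *attacks* a different group $T$ if $K_S$ contains an atom of $T$. The *attack graph* has the groups as vertices and the attacks as arcs.

**Theorem 1.** *Let $Q$ be a simple chain query, with one key per relation.*

1. *If the attack graph is acyclic and all groups are singletons, then $D_Q$ is first-order rewritable.*
2. *If it is acyclic and some group is not a singleton, then $D_Q$ is L-complete under $\mathrm{AC}^0$ reductions, and so is not first-order rewritable.*
3. *If it has a cycle, then $D_Q$ is co-NP-complete.*

This follows from Theorems 2, 3 and 4 below. Determining the case requires only closures and bridges, so it takes time polynomial in the size of $Q$.

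### 3.2 Examples

**Example 1.** We omit existential quantifiers. The query $R(\underline x,y)\wedge P(\underline z,u)\wedge y<u$ has no attacks. It is consistently true iff all nonkey values in some block of $R$ are below all those in some block of $P$. This is the rewriting of [ChMa02]. On the other hand, the two atoms attack each other in both of
$$R(\underline x,y)\wedge P(\underline z,l,h)\wedge l\le y\le h,\qquad R(\underline x,y)\wedge P(\underline z,u)\wedge z<y<u<x.$$
These two queries are co-NP-complete.

**Example 2.** Consider
$$A(\underline x,y)\wedge B(\underline y,x)\wedge C(\underline z,u,v)\wedge x<u\wedge y<v.$$
Deleting $A^+=\{x\}$ or $B^+=\{y\}$ leaves only one edge leading to $C$ and its variables. So neither $A$ nor $B$ would attack $C$ alone. But they form a group $S$ with $Z_S=\emptyset$, and $S$ and $\{C\}$ attack each other. The query is co-NP-complete.

If one comparison is dropped, the query becomes L-complete. If instead the key of $B$ is extended to both attributes, it becomes first-order rewritable.

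### 3.3 Cycles

We first observe that
$$\text{if $F,G$ are in different groups, $F^*=G^*$ and $\mathrm{key}(G)\not\subseteq F^+$, then $F^+\subsetneq G^+$.}\tag{1}$$
Indeed, $\mathrm{key}(F)\subseteq G^+$ because the atoms are not coupled, and the derivation of $F^+$ never uses $G$.

**Lemma 2.** *If $S$ attacks $T$, then every $G\in T$ belongs to $K_S$ and satisfies $\mathrm{key}(G)\not\subseteq Z_S$.*

*Proof.* An atom $G\in K_S\cap T$ has a variable outside $Z_S$, so $\mathrm{key}(G)\not\subseteq Z_S$. It remains to show that each $G'$ coupled with such a $G$ is in $K_S$. If $\mathrm{key}(G')$ has a variable outside $Z_S$, that variable is in $G^*$, and Lemma 1 ties it to $G$ or to $S$.

Suppose instead that $\mathrm{key}(G')\subseteq Z_S$. The derivation of $\mathrm{key}(G)$ from $\mathrm{key}(G')$ leaves $Z_S$, so $S=\{A\}$ and the derivation uses $A$. Together with $\mathrm{key}(G')\subseteq A^+$, this gives $A^*=G^*$. By (1), $\mathrm{key}(G')\subseteq A^+\subseteq G^+$, although $G$ and $G'$ are coupled. ∎

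**Lemma 3.** *If the attack graph has a cycle, then some groups $S,T$ attack each other and satisfy $W_T\not\subseteq W_S$.*

*Proof.* Suppose that $S$ attacks $T$, that $T$ attacks $T'\ne S$, and that $T$ does not attack $S$. We show that $S$ attacks $T'$.

Assume that $K_T$ contains a variable $w\in Z_S$. For each $F\in S$ we have $w\in F^+\setminus Z_T$, and $w$ is not tied to $F$ outside $Z_T$. By Lemma 1, $T=\{G\}$ and $\mathrm{key}(G)\subseteq F^+$ for all $F\in S$. This contradicts Lemma 2. So the paths linking $T$ to $T'$ avoid $Z_S$, and $S$ attacks $T'$.

Consequently a shortest cycle consists of two groups $S,T$. Suppose $W_S=W_T$. Choose $F\in S\cup T$ with $F^+$ minimal, say $F\in S$. By Lemma 2, $\mathrm{key}(F)\not\subseteq G^+$ for some $G\in T$. Then (1) gives $G^+\subsetneq F^+$, a contradiction. So $W_S\ne W_T$, and we exchange the names if necessary. ∎

## 4 Acyclic attack graphs

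We use the following result about equality joins.

**Proposition 1** ([KoWi17]; [KoWi19, Theorems 2 and 3]). *Let $q$ be a simple query without comparisons. For distinct atoms, write $F\rightsquigarrow G$ if they are tied outside $F^+$.*

1. *If $\rightsquigarrow$ has a cycle, then $D_q$ is L-hard under first-order reductions.*
2. *If, on each cycle of $\rightsquigarrow$, all atoms $F$ have the same closure $F^*$, then $D_q$ is in L.*

### 4.1 Exchanging quantifiers

We show that certain parts of a solution can be chosen before the repair is known. The induction needs two generalizations.

First, a comparison may be interpreted by any finite *nested* relation $E$, meaning that the sets $\{b:aEb\}$ are linearly ordered by inclusion. The sets $\{a:aEb\}$ are then also linearly ordered. On a finite domain, $<$ and $\le$ are nested.

Second, some groups may be declared *trusted*, and the instance must then satisfy their keys. The remaining groups are *open*.

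**Lemma 4.** *Let $S$ be a group and $V$ the set of variables in $K_S$. Let $\Sigma$ be the set of repairs of an instance of the relations of $S$, and let $\rho$ be a consistent instance of the other relations. If $\rho\cup\sigma$ has a solution for every $\sigma\in\Sigma$, then these solutions can be chosen to agree outside $V$.*

*Proof.* We first make them agree on $Z_S$. Call a valuation $z$ of $Z_S$ *alive* in $\sigma$ if it extends to a solution in $\rho\cup\sigma$. Suppose that no $z$ is alive in all repairs.

Choose an inclusion-minimal set $\mathcal A$ that is the set of alive valuations of some repair. Take $z\in\mathcal A$ and a repair $\sigma'$ in which $z$ is not alive. Among the repairs whose alive set is $\mathcal A$, let $\sigma$ share the most facts with $\sigma'$. Let $\theta$ be a solution in $\rho\cup\sigma$ extending $z$. Then $\theta(F)\notin\sigma'$ for some $F\in S$.

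Replace $\theta(F)$ in $\sigma$ by the fact of $\sigma'$ from the same block. Any new solution uses this fact, so it agrees with $\theta$ on $\mathrm{key}(F)$. The other relations are unchanged and consistent, so it agrees with $\theta$ on $F^+\supseteq Z_S$. The new alive set is therefore contained in $\mathcal A$, and equals it by minimality. This contradicts the choice of $\sigma$.

So there are solutions $\theta_\sigma$ that agree on $Z_S$. Let $C$ be a connected component of $\Gamma-Z_S-K_S$. At most one edge joins $C$ to $K_S$, since two would lie on a cycle. Such an edge is a comparison between a variable of $V$ and some $v\in C$. Choose $\sigma_C$ so that $\theta_{\sigma_C}(v)$ has the largest set of partners in that comparison. If there is no such edge, choose $\sigma_C$ arbitrarily.

In each $\theta_\sigma$, replace the values on each $C$ by those of $\theta_{\sigma_C}$. The atoms in $C$ are outside $S$ and have their variables in $C\cup Z_S$, so they are still mapped into $\rho$. The joining comparisons hold by nestedness. Every other atom or comparison has its variables within $V\cup Z_S$ or within one set $C\cup Z_S$, and remains satisfied. ∎

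**Lemma 5.** *Suppose that the attack graph restricted to the open groups is acyclic. Let $B$ be a set of trusted atoms, none of which belongs to $K_T$ for an open group $T$. If $Q$ is consistently true in $r$, then some valuation of $\mathrm{vars}(B)$ extends to a solution in every repair.*

*Proof.* We use induction on the number of open groups. If there are none, $r$ is its only repair. Otherwise let $S$ be an open group that attacks no open group, and let $V,\Sigma$ be as in Lemma 4. Form $Q'$ by declaring $S$ trusted and replacing each comparison within $V$ by a trusted binary atom whose key is both variables. No closure of an old atom changes, and no old group changes. For linking purposes, we have doubled the comparison edges within $V$.

*The hypotheses hold for $Q'$.* The atoms of $B$ and of the remaining open groups are outside $K_S$. So it suffices to show that, for open $T\ne S$, the class $K_T$ gains no old node outside $K_S$.

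If $Z_T\cap V=\emptyset$, then $K_S$ lies within one class of $\Gamma-Z_T$, and the doubling changes no class.

Otherwise take $u\in Z_T\cap V$. For each $G\in T$ we have $u\in G^+\setminus Z_S$, and $u$ is not tied to $G$ outside $Z_S$. By Lemma 1, $S=\{A\}$ and $\mathrm{key}(A)\subseteq Z_T$. Now Lemma 1, with $X=Z_T$ and $Y=A^+$, gives $Z_S\setminus Z_T\subseteq K_T$. Consider a node outside $K_S\cup K_T$, and let $C$ be its class in $\Gamma-Z_T$. Then $C$ avoids $Z_S$, so it lies within a class of $\Gamma-Z_S$ other than $K_S$. Thus $C$ meets no doubled edge and remains a class.

*An instance $r'$ for $Q'$.* Variables of $V$ take as values functions on $\Sigma$. To evaluate a tuple at $\sigma$, apply these functions to $\sigma$ and leave the other entries unchanged. Define $r'$ as follows.

- For an atom in $K_S$, include a tuple iff its evaluation at every $\sigma$ is a fact of $\sigma$ (for atoms of $S$) or of $r$ (for the others, which are trusted). The key holds because it holds at each $\sigma$.
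- Interpret each comparison involving $V$, and each new binary atom, by requiring the original comparison at every $\sigma$. A comparison with only one variable in $V$ stays nested, since a finite intersection of sets from a chain belongs to the chain.
- Leave the other relations and comparisons unchanged.

Repairs of $r'$ correspond to repairs $\rho$ of the relations of $r$ outside $S$. A solution in such a repair is precisely a family of solutions in $\rho\cup\sigma$, for $\sigma\in\Sigma$, that agree outside $V$. By Lemma 4, $Q'$ is consistently true in $r'$. The induction hypothesis gives a valuation of $\mathrm{vars}(B)$ that works in every repair of $r'$. These variables are outside $V$, so it works in every $\rho\cup\sigma$. ∎

The instance $r'$ is very large, but the algorithm does not construct it.

### 4.2 Positive results

**Theorem 2.** *Let $Q$ be a simple query, not necessarily a chain query, with an acyclic attack graph. Then $D_Q$ is in L. If all groups are singletons, then $D_Q$ is first-order rewritable.*

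*Proof.* List the groups as $S_1,\dots,S_n$ so that all attacks go forward. Let $p$ be a valuation of the variables of $S_1,\dots,S_i$. Write $C_i(p)$ if $p$ maps these atoms into $r$, and $Q$ is consistently true when each of their relations is reduced to the single fact given by $p$. Then $C_n$ is quantifier-free, and $C_0$ says that $r\in D_Q$.

For a valuation $p$ of the first $i-1$ groups, let $N_p$ consist of the valuations $t$ of $\mathrm{vars}(S_i)$ that are compatible with $p$ and satisfy $C_i(p\cup t)$. We claim that
$$C_{i-1}(p)\iff\text{every repair $\sigma$ of the relations of $S_i$ contains $t(S_i)$ for some $t\in N_p$.}\tag{2}$$
The direction from right to left is immediate. For the other, fix the facts given by $p$ and the repair $\sigma$. Declare $S_1,\dots,S_i$ trusted, and apply Lemma 5 with $B$ their union.

If $S_i$ is a singleton, the right side of (2) says that some block has all its facts in $N_p$. This is first-order in $C_i$, which proves the second assertion.

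For the first assertion, it suffices to compute $C_{i-1}$ from $C_i$ in logarithmic space, since $n$ is fixed. For $X\subseteq\mathrm{vars}(S_i)$, let $\hat X$ be its closure under the FDs of the atoms outside $S_i$, and let $X'=\hat X\cap\mathrm{vars}(S_i)$. Fix any repair of the later groups. All members of $N_p$ extend to solutions that use this repair and the facts given by $p$. Hence $N_p$ satisfies $X\to X'$.

Let $q$ be the query without comparisons consisting of:

- the atoms of $S_i$;
- an atom on $\mathrm{vars}(S_i)$, with all variables in the key, interpreted by $N_p$;
- whenever $X'\ne X$, two atoms on $X'$ with key $X$, both interpreted by the projection of $N_p$.

The added relations are consistent, so the right side of (2) says that $q$ is consistently true.

In $q$, every added atom $H$ has $\mathrm{vars}(H)\subseteq H^+$ and lies on no cycle of $\rightsquigarrow$. Let $F\in S_i$, and let $X$ be the closure of its key in $q$. Then $X'=X$, so $\hat X$ is closed under the FDs of all atoms of $Q$. It follows that $\hat X\supseteq W_{S_i}$ and $X=\mathrm{vars}(S_i)$. Thus Proposition 1(2) applies. ∎

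### 4.3 Groups with several atoms

**Theorem 3.** *If a simple chain query $Q$ has a group with several atoms, then $D_Q$ is L-hard under $\mathrm{AC}^0$ reductions.*

*Proof.* Let $F,G$ be coupled, and let $q$ be $Q$ without its comparisons. Lemma 1, with $X=F^+$, ties a variable of $\mathrm{key}(G)\setminus F^+$ to $F$. So $F\rightsquigarrow G$, and likewise $G\rightsquigarrow F$. By Proposition 1(1), $D_q$ is L-hard.

Given an instance of $q$ with values written as bit strings of equal length, prefix the values of each compared variable with the position of that variable in its chain. All comparisons become true, and blocks and joins are preserved. ∎

## 5 Cyclic attack graphs

Fix a chain query and groups $S,T$ as in Lemma 3. We say that we are in the *symmetric case* if $W_S\not\subseteq W_T$, and in the *asymmetric case* otherwise.

In the asymmetric case we first shrink $T$. By Lemma 2, for some $G\in T$ the set $G^+$ fails to contain some key of $S$. Then it contains no key of $S$, since $W_S$ is derivable from each of them without using $G$. From now on, in this case, put $T=\{G\}$ and $Z_T=G^+$. The set $W_T$ is unchanged.

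In both cases we have:

- **(H1)** No key of $T$ is contained in $W_S$, and no key of $S$ is contained in $Z_T$. In the symmetric case, no key of $S$ is contained in $W_T$.
- **(H2)** $\mathrm{vars}(F)\not\subseteq F^+$ for all $F\in S\cup T$.

For (H2), an atom with $\mathrm{vars}(F)\subseteq F^+$ has $F^+=F^*$, so it forms a singleton group, and it attacks nothing.

Let $U$ be the closure of $\mathrm{vars}(T)$ under the FDs of the atoms outside $S\cup T$. In the symmetric case $U=W_T$. In the asymmetric case $U$ contains a key of $S$: otherwise it would be closed under all FDs and would contain $W_T\supseteq W_S$. Hence
$$W_S\cap U\not\subseteq Z_T\quad\text{in the asymmetric case.}\tag{3}$$

### 5.1 A selection problem

A *cell* is a pair $(\alpha,\beta)$ of integers, with row $\alpha$ and column $\beta$. We are given *$S$-lists*, each a nonempty set of cells in one row, and *$T$-lists*, each a nonempty set of cells in one column. An *option* is a list together with one of its cells. A *selection* picks one option of each list so that no cell is picked by both an $S$-list and a $T$-list.

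We reduce from MONOTONE 3-SAT. Let $\Phi$ have variables $1,\dots,n$, with every clause entirely positive or entirely negative. We may assume that every variable occurs with both signs. Create the following lists.

| | Asymmetric case | Symmetric case |
|---|---|---|
| variable $i$ | $S$-list $\{(i,0),(i,1)\}$ | $S$-list $\{(i,0),(i,i)\}$ and $T$-list $\{(i,i),(0,i)\}$ |
| positive clause $c$ | $T$-list $\{(i,0):i\in c\}$ | $T$-list $\{(i,0):i\in c\}$ |
| negative clause $c$ | $T$-list $\{(i,1):i\in c\}$ | $S$-list $\{(0,i):i\in c\}$ |

Every cell that is used occurs in lists of both kinds.

**Lemma 6.** *A selection exists iff $\Phi$ is satisfiable.*

*Proof.* In the asymmetric case, the $S$-lists pick truth values, and each clause must pick a variable that satisfies it.

In the symmetric case, take a satisfying assignment. The $S$-list and $T$-list of a true variable pick $(i,i)$ and $(0,i)$, respectively. Those of a false variable pick $(i,0)$ and $(i,i)$. Each clause picks a variable that satisfies it.

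Conversely, given a selection, make $i$ true iff some positive clause picks $(i,0)$. For such $i$, the lists of $i$ must pick $(i,i)$ and $(0,i)$, so no negative clause picks $i$. ∎

### 5.2 The database instance

We construct a set of valuations and let $r$ consist of their facts. For now the values are symbols.

**Main valuations.** Take an $S$-list $I$, a $T$-list $J$ and a common cell $(\alpha,\beta)$. The corresponding main valuation assigns to $w$ the tuple recording
$$\alpha\ \text{ if }w\notin Z_T,\qquad \beta\ \text{ if }w\notin Z_S,\qquad I\ \text{ if }w\notin W_T,\qquad J\ \text{ if }w\notin W_S.$$
Call these values *old*. On $W_S$ the valuation depends only on its $S$-option. Two options of one $S$-list give the same values on $Z_S$ and different values on each variable of $W_S\setminus Z_S$. The same holds for $T$.

**Auxiliary valuations.** These make the options of a list behave like the facts of one block. Choose a sequence $A_1,\dots,A_m$ of atoms of $S$ that includes them all and in which consecutive atoms are coupled. Take $m=1$ if $|S|=1$. Any atom of $S$ can serve as $A_1$; we fix it in Section 5.4.

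For each $S$-list, form a *tree* with nodes $(o,j)$, where $o$ is an option of the list and $0\le j<m$. For $1\le j<m$, an edge labeled $A_j$ joins $(o,j-1)$ to $(o,j)$. One further edge, labeled $A_m$, joins all the nodes $(o,m-1)$; this edge need not have exactly two ends. Adjacent edges have coupled labels.

The node $(o,0)$ stands for the main valuations with option $o$. Each node with $j\ge1$ is an *$S$-auxiliary valuation*, defined as follows. For a variable $w$, delete the edges whose label $A$ has $w\notin A^+$.

- Nodes in the component of some $(o,0)$ inherit its old value of $w$.
- Each other component receives a *new* value of $w$, used nowhere else.

This is well defined. If any edge survives then $w\in W_S$, and if two nodes $(o,0)$ stay connected then $w\in Z_S$.

Two nodes of a tree agree on $w\in W_S$ iff $w\in A^+$ for all labels $A$ on the path between them. The auxiliary valuation $(o,j)$ has old values exactly on $A_1^+\cap\dots\cap A_j^+$. Outside $W_S$, it shares its values with no other valuation.

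Define $T$-trees and $T$-auxiliary valuations in the same way, using a sequence with first atom $A_1'$. In the asymmetric case there are no $T$-auxiliary valuations. The whole construction has size polynomial in $|\Phi|$.

**Lemma 7.**

1. *If there is no selection, then every repair of $r$ contains all the facts of some constructed valuation.*
2. *For every selection there is a repair with the following property. Any valuation $\theta$ mapping all atoms into this repair agrees on $W_S$ with some $s$ and on $U$ with some $t$, where*
   - *$s$ is $T$-auxiliary, or is main with a selected $S$-option;*
   - *$t$ is $S$-auxiliary, or is main with a selected $T$-option.*

*Proof.* We first determine the blocks.

*Atoms outside $S\cup T$.* The set on which two constructed valuations agree is an intersection of sets among $W_S$, $W_T$ and the $A^+$ for $A\in S\cup T$. For two main valuations this follows from their definition. For two auxiliary valuations of one tree it follows from the path condition. Any other pair can agree only on old values. There we intersect the agreement set of two main valuations with the sets on which the values are old.

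All these sets are closed under the FDs of the atoms outside $S\cup T$. So the relations of those atoms are consistent.

*Atoms $F\in S$.* By (H1), the $F$-fact of a $T$-auxiliary valuation is alone in its block. The remaining $F$-facts come from nodes of $S$-trees. Nodes of different trees differ on $\mathrm{key}(F)$. Indeed, new values belong to one tree, and by (H1) the old values of some key variable identify the list. (In the asymmetric case, an $S$-list is determined by its row.)

Suppose that two nodes of one tree agree on $\mathrm{key}(F)$. Then $\mathrm{key}(F)\subseteq A^+$ for every label $A$ on their path. If no label is $F$, all these sets contain $\mathrm{vars}(F)$, and the facts coincide. If some label is $F$, the path has just one edge, because adjacent labels are coupled with $F$. For the same reason, an end of an $F$-edge agrees on $\mathrm{key}(F)$ only with the other ends of that edge. By (H2), these ends give distinct facts.

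The same analysis applies to $T$. Thus a repair amounts to choosing, in every edge of every tree, one end as its *winner*.

For part 1, a tree with $\ell$ options has $\ell m$ nodes. At most $\ell(m-1)+(\ell-1)$ of them lose an edge, so some node wins all its edges. If such a node is auxiliary, all its facts are in the repair. Otherwise these nodes give one option for each list. They do not form a selection, so an $S$-option and a $T$-option share a cell. All facts of their main valuation are in the repair.

For part 2, root each tree at $(o,0)$ for the selected option $o$. Let each edge be won by its end nearest to the root. By (H1), derivations from a key of $S$ never use an atom of $T$. Suppose that $\theta(F)=s(F)$ for some $F\in S$ and some $T$-auxiliary $s$. All facts of $s$ outside $T$ are in the repair, so $\theta$ agrees with $s$ on $W_S$.

Otherwise, among the nodes $s$ of $S$-trees with $\theta(F)=s(F)$ for some $F\in S$, take one nearest to its root. Suppose it is not the root. Then it loses exactly one edge, with label $A$, and all its other facts outside $T$ are in the repair. Since $\mathrm{key}(A)$ is derivable from $\mathrm{key}(F)$ without using $A$, the valuation $\theta$ agrees with $s$ on $\mathrm{key}(A)$. So $\theta(A)$ is the fact of the winner, which is nearer to the root, a contradiction. Hence $s$ is the root, and $\theta$ agrees with it on $W_S$.

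In the symmetric case, $t$ is found in the same way. In the asymmetric case, $\theta(G)$ is the fact of a selected option or of an $S$-auxiliary valuation. The consistent relations then force agreement on $U$. ∎

### 5.3 Turning values into numbers

A *wiring* is a subgraph of $\Gamma$ with directed edges, subject to one condition: if it contains two comparisons at a variable, then one enters that variable and the other leaves it. A *step* from $u$ to $v$ is a comparison edge directed from $u$ to $v$, or a directed path from $u$ through one atom to $v$. The direction of an edge need not be that of the inequality.

A *level assignment* gives each value of each variable of the wiring a level in $\mathbb Z\cup\{-\infty,+\infty\}$. A valuation is *monotone* if its level does not decrease along any step.

**Lemma 8.** *Take one or two wirings, each with a level assignment under which all constructed valuations are monotone. If there are two, suppose that no variable meets comparisons of both. Then the values of each variable can be renamed injectively to integers so that all constructed valuations satisfy $\varphi$, and all solutions in $r$ are monotone.*

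*Proof.* Cut the chains at the comparisons that belong to no wiring. Each remaining piece $x_1,\dots,x_h$ with $h\ge2$ lies in one wiring, and its edges all point the same way along the chain.

Sort the pairs $(x_i,\text{value})$ first by level: increasingly if the edges point toward $x_h$, and decreasingly otherwise. Break ties by increasing $i$, and then arbitrarily. Sort the values of a one-variable piece arbitrarily. Number the pairs consecutively, taking the pieces of each chain in order.

A comparison that was cut is now always true. A comparison in a wiring is true iff the level does not decrease along its edge. Finally, a solution is monotone on steps through an atom, because its fact for that atom comes from a constructed valuation. ∎

We obtain wirings by *Eulerian orientation*. Take a connected multigraph with all degrees even. Pair up the edges at each node, pairing the two comparisons at a variable whenever both are present. The pairing splits the edges into closed trails. Direct each trail. The result is strongly connected, and each pair has one entering and one leaving edge.

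### 5.4 Co-NP-completeness

**Theorem 4.** *If the attack graph of a simple chain query $Q$ has a cycle, then $D_Q$ is co-NP-complete.*

*Proof.* For membership in co-NP, guess a repair without a solution.

For hardness, we choose $A_1$, $A'_1$, wirings and levels to which Lemma 8 applies. The atoms and wirings will depend only on $Q$. If $\Phi$ is unsatisfiable, then $Q$ is consistently true by Lemmas 6, 7(1) and 8.

If $\Phi$ is satisfiable, take the repair of Lemma 7(2). Suppose it has a solution $\theta$, and let $s,t$ be as in that lemma. We will deduce from the monotonicity of $\theta$ that $s$ and $t$ are main valuations with the same cell. This contradicts the definition of a selection.

*Two loops.* The sets $W_S\setminus Z_S$ and $U\setminus Z_S$ both meet $K_S$. If they intersect, the *$S$-loop* is the wiring consisting of one common variable $e_S$ and no edges.

Otherwise contract each of the two sets to a node in $\Gamma-Z_S$. Take two edge-disjoint simple paths between these nodes, give their union an Eulerian orientation, and undo the contraction. This is the $S$-loop. The contracted nodes have degree two, so exactly one edge leaves $W_S\setminus Z_S$. Let $e_S$ be its tail.

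In either case, the loop has a directed path from $e_S$ to a variable of $U$ that is either $e_S$ itself or outside $W_S$. It also has a directed path from $U$ to $W_S$. Paths of length zero are allowed.

Define the *$T$-loop* and $e_T$ in the same way, from $U\setminus Z_T$ to $W_S\setminus Z_T$ in $\Gamma-Z_T$. It exists in the symmetric case because $T$ attacks $S$. In the asymmetric case it is a single variable, by (3).

**Case 1: no variable meets comparisons of both loops.** We use both loops. Choose $A_1$ and $A_1'$ with $e_S\notin A_1^+$ and $e_T\notin(A'_1)^+$. On the $S$-loop, the level of

- an old value is the column it records;
- a new value from a $T$-tree is the column of that list;
- a new value from an $S$-tree is $-\infty$.

Main and $T$-auxiliary valuations have a constant finite level on this loop. An $S$-auxiliary valuation has level $-\infty$ at $e_S$ and outside $W_S$, hence wherever a step starts. So all constructed valuations are monotone. Define levels on the $T$-loop symmetrically, using rows.

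The valuation $s$ has a constant finite level $\beta$ on the $S$-loop. The path from $e_S$ shows that $t$ has level at least $\beta$ at its end. So $t$ is not $S$-auxiliary, and is a main valuation with column at least $\beta$. The return path shows that its column is at most $\beta$. In the same way, the $T$-loop shows that $s$ is main and that the rows agree.

**Case 2: some variable meets comparisons of both loops.** Both loops have edges, so $W_S\cap U\subseteq Z_S\cap Z_T$. By (3), we are in the symmetric case, and $U=W_T$. The sets
$$X_S=W_S\setminus Z_S,\qquad Y_S=Z_S\setminus Z_T,\qquad X_T=W_T\setminus Z_T,\qquad Y_T=Z_T\setminus Z_S$$
are therefore pairwise disjoint. Delete $Z_S\cap Z_T$ from $\Gamma$, and contract each of these sets that is nonempty to a node. Let $M$ be the resulting graph without $Y_S$ and $Y_T$. Following each loop up to the shared variable shows that $X_S$ and $X_T$ are connected in $M$. We build a single wiring, in one of two ways.

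*(a) There are two edge-disjoint paths between $X_S$ and $X_T$ in $M$.* Take them simple, and give their union an Eulerian orientation. It has directed paths from $X_S$ to $X_T$ and back. Every old value on it records a whole cell. Number the cells, and use these numbers as levels.

*(b) A bridge $e$ of $M$ separates $X_S$ from $X_T$.* Let $M_S$ and $M_T$ be their components in $M-e$. Follow the two undirected paths of the $S$-loop from $X_S$ until they leave $M_S$. Each leaves through $e$ or through an edge to $Y_T$, and at most one uses $e$.

If neither uses $e$, take a simple path in $M_S$ from $X_S$ to the end of $e$. At its last node on either of the two paths, divert that path along it and through $e$. We now have two edge-disjoint simple paths from $X_S$ through $M_S$, one ending at $Y_T$ and one ending with $e$. Likewise we obtain paths from $X_T$ through $M_T$, one ending at $Y_S$ and one ending with $e$.

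Add a temporary edge between $Y_S$ and $Y_T$ to the union of the four paths. All degrees are even, and the four contracted nodes have degree two. Take an Eulerian orientation, reversed if necessary so that $e$ points toward $M_T$. Since $e$ and the temporary edge form a cut, the latter points from $Y_S$ to $Y_T$. Remove it.

Every edge now stays within a member of the sequence $Y_T,M_S,M_T,Y_S$ or moves forward in it. Strong connectivity supplies simple directed paths
$$Y_T\to X_S,\qquad X_S\to X_T,\qquad X_T\to Y_S.$$
Being simple, they avoid the temporary edge and have no contracted node in their interior.

Give an old value the level $-2\beta$ on $Y_T$, $f(\alpha,\beta)$ on $M_S$, $g(\alpha,\beta)$ on $M_T$, and $2\alpha$ on $Y_S$, where:

| cell | $f$ | $g$ |
|---|---|---|
| $(i,0)$ | $2i$ | $2i$ |
| $(0,i)$ | $-2i$ | $-2i$ |
| $(i,i)$ | $1-2i$ | $2i-1$ |

In each case the value records the coordinates needed. We claim that
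$$-2\beta'\le f(\alpha,\beta)\le g(\alpha',\beta')\le2\alpha\iff(\alpha,\beta)=(\alpha',\beta').\tag{4}$$
The direction from right to left is read off the table. Conversely, if the first cell is $(i,0)$, then $g=2i$, which determines the second. If the second is $(0,j)$, then $f=-2j$, which determines the first. In the remaining cases $f<0<g$, so $\beta'>0$ and $\alpha>0$. The cells are then $(i,i)$ and $(j,j)$, and the outer inequalities give $i=j$.

*Conclusion for (a) and (b).* Main valuations are monotone: their levels are constant in (a), and (4) applies in (b). Give new values the level $-\infty$ if they come from an $S$-tree, and $+\infty$ if they come from a $T$-tree.

Let $u$ be the tail of the unique edge leaving $X_S$, and $v$ the head of the unique edge entering $X_T$. Choose $A_1,A'_1$ with $u\notin A_1^+$ and $v\notin(A_1')^+$. Every step starts at $u$ or outside $W_S$, where $S$-auxiliary valuations have level $-\infty$. Every step ends at $v$ or outside $W_T$, where $T$-auxiliary valuations have level $+\infty$. So all constructed valuations are monotone.

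The path from $u$ to $v$ shows that the level of $s(u)$ is at most that of $t(v)$. The former is finite if $s$ is main, and $+\infty$ otherwise. The latter is finite if $t$ is main, and $-\infty$ otherwise. Hence both are main. Their cells coincide, by the two paths in (a), or by the three paths and (4) in (b). ∎

### 5.5 Relaxing the chain condition

A fourth complexity appears if a variable may have two upper or two lower bounds, or if $\ne$ is allowed.

**Theorem 5.** *$D_Q$ is NL-complete for the simple query*
$$R(\underline x,y)\wedge R'(\underline{x'},y')\wedge H(\underline{x,x',l,h,l',h'})\wedge l\le x\le h\wedge l\le y\le h\wedge l'\le x'\le h'\wedge l'\le y'\le h'.$$
*The same holds if its comparisons are replaced by $y\ne l\wedge y'\ne l'$.*

*Proof.* In the first query, only intervals containing the corresponding key matter. In a falsifying repair, a value $y\ge x$ can therefore be replaced by the maximum of its block, and a value $y<x$ by the minimum. The same holds for $R'$. So each block offers at most two relevant choices, and each $H$-fact forbids some pairs of choices. The existence of a falsifying repair is an instance of 2-SAT.

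In the second query, each $H$-fact whose two blocks exist requires that $R(x,l)$ or $R'(x',l')$ be chosen. Add clauses excluding absent facts and allowing at most one fact per block. Every such partial choice extends to a repair, so this is again 2-SAT. Both problems are thus in co-NL, which equals NL.

For hardness, take a 2-CNF formula. For each variable $i$, put $(3i,3i-1)$ and $(3i,3i+1)$ into both $R$ and $R'$. The intervals $[3i-1,3i]$ and $[3i,3i+1]$ each match exactly one of these facts, and so does a suitable disequality. Hence an $H$-fact can forbid any pair consisting of one choice in $R$ and one in $R'$. Forbid different choices for the two copies of each variable, and forbid the pair falsifying each clause. Then $Q$ is consistently true iff the formula is unsatisfiable. ∎

Thus the three complexities of Theorem 1 do not exhaust the larger query classes, unless NL equals L or co-NP.

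## 6 Related work

The closest result is the trichotomy of Koutris and Wijsen [KoWi17, KoWi19], which is Theorem 1 for queries without comparisons. We use two of its parts in Proposition 1. One can apply it to a comparison by storing $<$ as a table, but this loses too much: the first query of Example 1 then becomes co-NP-hard. Later work treats negated atoms [KoWi18], foreign keys [HaWi22] and combined complexity [Han26]. Range-consistent answers to MIN and MAX queries [AmWi24] amount to comparing one attribute with a threshold. We know of no earlier classification for joins by order comparisons.

Several of our techniques have antecedents. Attack graphs on atoms, the closures $F^+$, and the idea of fixing unattacked variables before the repair are due to Wijsen [Wij12]. The first half of Lemma 4 adapts the fact-exchange arguments of [Wij12, KoWi17]. Sets of atoms with mutually determining keys also appear in [FPSS23]. The product of repairs in Lemma 5 is related to Wijsen's nucleus [Wij05]. The main valuations in Section 5.2 follow the encoding by closures in [Wij13, KoWi17], and MONOTONE 3-SAT was used for a key dependency in [ChMa02].

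What we add is the criterion by groups and edge-disjoint paths, the exchange of quantifiers across comparisons, and the trees and levels of the reduction. For ordinary query evaluation, a different acyclicity condition on comparisons was studied by Wang and Yi [WaYi22].

## 7 Conclusions and future work

We have classified consistent query answers for simple chain queries under at most one FD per relation. An acyclic attack graph guarantees a logspace algorithm for every pattern of order comparisons between variables. For chains, a cycle implies co-NP-completeness.

The classification remains open for arbitrary patterns of comparisons and for disequalities. By Theorem 5, it will have to include tractable cases that rest on 2-SAT. Our lower bounds also do not address comparisons with constants. Finally, it would be useful to know which of the first-order cases can be evaluated in near-linear time.

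## References

[AmWi24] A. Amezian El Khalfioui and J. Wijsen. Computing range consistent answers to aggregation queries via rewriting. arXiv:2409.01648, 2024.

[ArBeCh99] M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.

[ChMa02] J. Chomicki and J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. arXiv:cs/0212004, 2002.

[FPSS23] D. Figueira, A. Padmanabha, L. Segoufin, and C. Sirangelo. A simple algorithm for consistent query answering under primary keys. *ICDT*, 2023.

[FuMi07] A. Fuxman and R. J. Miller. First-order query rewriting for inconsistent databases. *J. Comput. Syst. Sci.* 73(4), 2007.

[Han26] M. Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.

[HaWi22] M. Hannula and J. Wijsen. A dichotomy in consistent query answering for primary keys and unary foreign keys. *PODS*, 2022.

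[KoWi17] P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42(2), 2017.

[KoWi18] P. Koutris and J. Wijsen. Consistent query answering for primary keys and conjunctive queries with negated atoms. *PODS*, 2018.

[KoWi19] P. Koutris and J. Wijsen. Consistent query answering for primary keys in logspace. *ICDT*, 2019. Theorem numbers refer to arXiv:1810.03386.

[WaYi22] Q. Wang and K. Yi. Conjunctive queries with comparisons. *SIGMOD*, 2022.

[Wij05] J. Wijsen. Database repairing using updates. *ACM Trans. Database Syst.* 30(3), 2005.

[Wij12] J. Wijsen. Certain conjunctive query answering in first-order logic. *ACM Trans. Database Syst.* 37(2), 2012.

[Wij13] J. Wijsen. Charting the tractability frontier of certain conjunctive query answering. *PODS*, 2013.
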